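# ITERATED MINI-BATCH RISK FORMS: A SHARP BOUND ON THE RISK PREMIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mini-batch risk form is the expected value of a risk form at an empirical measure. It can exceed the form from which it is derived. Since it is itself a risk form, the construction can be repeated. We ask how large the overstatement can be and whether it accumulates. For coherent and law invariant risk forms, we prove that any number of mini-batch steps, with any batch sizes, multiplies the risk premium (the excess over the mean) by at most 3. This constant is optimal already for one step. The bound holds for all weightings of an i.i.d. sample that are independent of the data and have design effect at most 2. Without the restriction on the design effect, the optimal constant lies in $(3,7/2]$. We also determine the premium of an iterated form up to absolute constants in terms of one effective batch size. If the reciprocals of the batch sizes have an infinite sum, the normalized premiums converge to a multiple of the Gini index.

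**Key words.** risk forms, mini-batch, bias, Kusuoka representation, maximal inequality, resampling

**MSC codes.** 90C15, 91G70, 60E15, 62G30

## 1. Introduction.

In risk-averse optimization and learning, risk is usually evaluated on a sample. This introduces a bias, because a risk measure is not linear in the probability measure. For the Average Value at Risk the bias is downward, by concavity. A general coherent measure of risk is not concave in the probability measure, and its bias can have either sign.

Dentcheva and Ruszczyński [4] made the expected sample evaluation an object of study. With a risk form $\varrho[Z,P]$, in the sense of [3], they associate the *mini-batch risk form* $\varrho^{(N)}[Z,P]=\mathbb E\,\varrho[Z,P^{(N)}]$, where $P^{(N)}$ is the empirical measure of $N$ observations. Such forms have unbiased stochastic subgradients and are used in reinforcement learning [20]. By [4, Lem. 2.3], the map $\varrho\mapsto\varrho^{(N)}$ sends the class of coherent and law invariant risk forms into itself. Its iterates describe drawing a batch from a batch, as in subsampling from a data set or in the bootstrap. This suggests our question: *by how much can this map increase risk aversion, and does the increase compound under iteration?*

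Two lines of earlier work are relevant. The first concerns the error of the empirical estimate. Consistency is studied in [1, 11, 14], and finite-sample bounds are given in [2, 16] and [4, sect. 6]. These bounds are additive and need assumptions on the risk measure or on the loss.

The second line is closer to ours. Gordon, Litvak, Schütt, and Werner [7], Montgomery-Smith [17], and Ibrahimpur and Swamy [9] estimate expected symmetric norms of vectors with independent coordinates, up to absolute constants. The results of [9, 17] imply that $\varrho^{(N)}[Z,P]\le C\varrho[Z,P]$ for $Z\ge0$. They concern monotone functionals and equal weights, and applying them $k$ times gives the factor $C^k$. We study the risk premium $\varrho-\mathbb E$, which does not depend on the origin of the loss scale and is not monotone. We obtain the optimal factor and show that it does not grow with $k$. To our knowledge, neither fact was known.

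In section 2 we represent iterated forms by randomly weighted samples and show that their design effect is at most 2. Section 3 contains the main tool, a maximal inequality which uses only this property. In section 4 we deduce the factor 3 and prove that it is optimal. Section 5 treats arbitrary weights. In section 6 we derive two-sided estimates and identify the limit of the iterates.

## 2. Definitions and elementary properties.

Let $\mathfrak D$ be an uncountable Polish space. Throughout, $\varrho[Z,P]$ is a coherent and law invariant risk form [4, Def. 2.1], defined for bounded measurable $Z:\mathfrak D\to\mathbb R$ and probability measures $P$ on $\mathfrak D$. Thus it is convex, monotonic, translation equivariant, and positively homogeneous in $Z$, and it depends only on the distribution of $Z$ under $P$. Its *risk premium* is
$$\Delta[Z,P]=\varrho[Z,P]-\mathbb E_P[Z].$$

For batch sizes $N_1,\dots,N_k\ge2$, the *iterated mini-batch risk form* is defined recursively:
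$$\varrho^{(N_1,\dots,N_k)}=\big(\varrho^{(N_1,\dots,N_{k-1})}\big)^{(N_k)}.$$
We denote its premium by $\Delta^{(N_1,\dots,N_k)}$. We omit batches of size one because they make the premium zero.

*Example* 2.1. Let $\varrho$ be the mean-semideviation form of order one, with coefficient $\varkappa>0$. Let $Z$ take each of the values $\pm1$ with probability $\varepsilon$, and the value $0$ otherwise. Then $\Delta=\varkappa\varepsilon$. A batch with exactly one nonzero observation has semideviation $N^{-1}(1-N^{-1})$. Hence $\Delta^{(N)}/\Delta\to2-2/N$ as $\varepsilon\downarrow0$, so even this standard premium can almost double.

It is convenient to work with a larger class of sampling rules.

**Definition 2.2.** *A* scheme *is a random vector $w=(w_1,\dots,w_M)$ of nonnegative weights with sum $1$. For observations $D^1,\dots,D^M$, i.i.d. with law $P$ and independent of $w$, we put*
$$P^w=\sum_{i=1}^M w_i\delta_{D^i},\qquad \Delta^w[Z,P]=\mathbb E\,\Delta[Z,P^w].$$
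*Let $v=\mathbb E\sum_iw_i^2$, and let $A$ be the number of nonzero weights. The* design effect *of $w$ is $v\,\mathbb EA$. We write $C(w)$ for the least constant such that $\Delta^w[Z,P]\le C(w)\Delta[Z,P]$ for all $\varrho$, $Z$, and $P$.*

For deterministic weights this is the design effect of Kish [13]. It equals $1$ for equal weights and $2M/(M+1)$ for the Bayesian bootstrap [19].

To evaluate an iterated form, we draw batch $k$, of size $N_k$, from $P$. We then draw batch $k-1$ from batch $k$ with replacement, and continue down to batch $1$. Every member of batch $1$ is a copy of one member of batch $j$, its *ancestor* in that batch. Let $w_i$ be the fraction of batch $1$ descending from the $i$th member of batch $k$. Then $w$ is a scheme and $\Delta^{(N_1,\dots,N_k)}=\Delta^w$.

This is the genealogy of a Wright–Fisher population of varying size. The next lemma is a nonasymptotic version of the familiar fact that about $2/t$ ancestors remain at a small time $t$ in Kingman's coalescent [12]. We put
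$$\gamma_j=\prod_{i=1}^j\Big(1-\frac1{N_i}\Big).$$

**Lemma 2.3.** *The scheme of an iterated mini-batch form satisfies $v=1-\gamma_k$ and $v\,\mathbb EA\le2$. If $\gamma_k\le1/2$, then also $\mathbb EA-1\le6\gamma_k$.*

*Proof.* Two independent uniform draws from batch $1$ have different ancestors in batch $k$ with probability $\gamma_k$. This gives $v=1-\gamma_k$.

Let $A_j$ be the number of ancestors in batch $j$, and put $\beta_j=\mathbb EA_j-1$. Thus $A=A_k$ and $\beta_1=N_1-1$. The $A_{j-1}$ ancestors in batch $j-1$ are independent uniform draws from batch $j$, so
$$\mathbb E[A_j-1\mid A_{j-1}]=(N_j-1)\Big(1-(1-1/N_j)^{A_{j-1}-1}\Big).\tag{2.1}$$
We use the elementary inequalities
$$1-\frac1N\ge e^{-1/(N-1)},\qquad 1-e^{-x}\le\frac{2x}{2+x}\quad(x\ge0).\tag{2.2}$$
Applying Jensen's inequality and (2.2) to (2.1), we get
$$\frac1{\beta_j}\ge\frac1{\beta_{j-1}}+\frac1{2(N_j-1)}.$$
Summation gives $\beta_j\le2/\ln(1/\gamma_j)$. With $t=\ln(1/\gamma_k)$, it follows from (2.2) that
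$$v\,\mathbb EA\le(1-e^{-t})(1+2/t)\le2.$$

Formula (2.1) and Bernoulli's inequality also give $\beta_j\le(1-1/N_j)\beta_{j-1}$. If $\gamma_k\le1/2$, let $j$ be the first index with $\gamma_j\le1/2$. Then $\gamma_j\ge1/4$, and
$$\frac{\beta_k}{\gamma_k}\le\frac{\beta_j}{\gamma_j}\le\frac2{\gamma_j\ln(1/\gamma_j)}\le\frac4{\ln2}<6.\qquad\square$$

Next, we reduce comparisons of premiums to comparisons of curves. Define the centered Lorenz curve (cf. [18])
$$L(\alpha)=\alpha\big(\mathrm{AVaR}_\alpha[Z,P]-\mathbb E_P[Z]\big),\qquad0<\alpha\le1,$$
where $\mathrm{AVaR}_\alpha$ is the average of the upper $\alpha$-tail. The space $\mathfrak D$ carries an atomless probability measure, under which every bounded distribution is realized. Kusuoka's theorem [15], [6, sect. 4.5] therefore applies, its Fatou assumption being automatic [10]. It provides a set $\Lambda$ of probability measures on $(0,1]$, depending only on $\varrho$, such that
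$$\Delta[Z,P]=\sup_{\lambda\in\Lambda}\int_{(0,1]}\frac{L(\alpha)}{\alpha}\,\lambda(\mathrm d\alpha).\tag{2.3}$$

Let $\hat L$ be the random curve of the model $[Z,P^w]$, and let
$$G(\alpha,p)=\min\{p(1-\alpha),\ \alpha(1-p)\}.$$
The tail formula for the expectation gives $L(\alpha)=\int_{\mathbb R}G(\alpha,P\{Z>t\})\,\mathrm dt$. Let $\mu$ be the image of Lebesgue measure under $t\mapsto P\{Z>t\}$, restricted to $(0,1)$. This measure is finite. We may represent $Z(D^i)$ as $F_Z^{-1}(1-U_i)$, with independent uniform variables $U_i$. Then
$$L(\alpha)=\int G(\alpha,p)\,\mu(\mathrm dp),\qquad \hat L(\alpha)=\int G(\alpha,\Pi_p)\,\mu(\mathrm dp),\tag{2.4}$$
where $\Pi_p=\sum_iw_i\mathbb 1_{\{U_i<p\}}$. Conditioning on $w$, we obtain
$$\mathbb E\Pi_p=p,\qquad\operatorname{Var}\Pi_p=vp(1-p),\qquad\mathbb P\{\Pi_p>0\}\le p\,\mathbb EA.\tag{2.5}$$

Both curves are concave and vanish at the ends of $[0,1]$. We have $G(\alpha,p)=G(1-\alpha,1-p)$, and replacing each $U_i$ by $1-U_i$ turns $\Pi_{1-p}$ into $1-\Pi_p$ almost surely. We call this symmetry *reflection*.

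If $Z$ is constant $P$-almost surely, all premiums vanish. We exclude this case, so that $L>0$ on $(0,1)$. By (2.3),
$$\Delta[Z,P^w]\le R\,\Delta[Z,P],\qquad\text{where}\quad R=\sup_{0<\alpha<1}\frac{\hat L(\alpha)}{L(\alpha)}.\tag{2.6}$$

## 3. A maximal inequality.

The following theorem assumes nothing about the joint distribution of the variables $Y_a$ and $K$. We write $x\wedge y=\min(x,y)$.

**Theorem 3.1.** *Let $m\neq0$ be a measure on $(0,\infty)$ with $\int(1+a)\,m(\mathrm da)<\infty$, and put $F(x)=\int(x\wedge a)\,m(\mathrm da)$. Let $(Y_a)_{a>0}$ be a jointly measurable family of nonnegative random variables such that, for some $v>0$ and all $a>0$,*
$$\mathbb EY_a=a,\qquad\operatorname{Var}Y_a\le va,\qquad\mathbb P\{Y_a>0\}\le2a/v.$$
*Then every random variable $K$ with values in $(0,\infty)$ satisfies*
$$\mathbb E\bigg[\frac1{F(K)}\int_{(0,K)}\big((Y_a\wedge K)-a\big)\,m(\mathrm da)\bigg]\le1.\tag{3.1}$$

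*Proof.* Dividing $a$, $Y_a$, and $K$ by $v$, and multiplying $m$ by a constant, we may assume that $v=1$ and $F(1)=1$.

*Step 1: Change of variable.* Define
$$s(x)=\int_{(0,x]}a\,m(\mathrm da),\qquad T=s(\infty),\qquad u=m\big((1,\infty)\big).$$
Then $s\le F$ and $s(1)=1-u\le1\le T$. For $0<\tau<T$, let $a(\tau)=\inf\{x:s(x)\ge\tau\}$ and $b(\tau)=a(\tau)\wedge1$. The map $a(\cdot)$ carries the measure $\mathrm d\tau/a(\tau)$ to $m$, and $a(\tau)\le x$ is equivalent to $\tau\le s(x)$. In particular,
$$\int_{1-u}^T\frac{\mathrm d\tau}{a(\tau)}=u,\qquad F(x)=s(x)+x\int_{s(x)}^1\frac{\mathrm d\tau}{b(\tau)}\quad(0<x\le1).\tag{3.2}$$
Put $S=s(K-)$. Apart from an endpoint, the range of integration in (3.1) becomes $0<\tau<S$.

Let $\xi=1/\max\{1,F(K)\}$. We have
$$\frac{(Y_a\wedge K)-a}{F(K)}\le\xi(Y_a-a)+K\Big(\frac1{F(K)}-1\Big)_+\mathbb 1_{\{Y_a>0\}}.\tag{3.3}$$
Set $B=\frac12\int_0^1b(\tau)\,\mathrm d\tau$. We shall show that the two terms on the right contribute at most $1-B$ and $B$, respectively, to (3.1).

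*Step 2: The second term.* Suppose $f=F(K)<1$, so that $K<1$. Write $\sigma=s(K)$ and $\phi=\int_\sigma^1\mathrm dt/b(t)>0$. By (3.2), $K\phi=f-\sigma$. Consequently,
$$K\Big(\frac1f-1\Big)\phi=1+\sigma-f-\frac\sigma f\le(1-\sqrt\sigma)^2=\Big(\int_\sigma^1\frac{\mathrm dt}{2\sqrt t}\Big)^2\le\phi\int_\sigma^1\frac{b(t)}{4t}\,\mathrm dt.$$
The last step is the Cauchy–Schwarz inequality. Since $S\le\sigma<1$, for $\tau<S$ we obtain the deterministic bound
$$K\Big(\frac1f-1\Big)\le\int_\tau^1\frac{b(t)}{4t}\,\mathrm dt.$$
As $\mathbb P\{Y_a>0\}/a\le2$, the second term of (3.3) contributes at most
$$2\int_0^1\!\int_\tau^1\frac{b(t)}{4t}\,\mathrm dt\,\mathrm d\tau=B.$$

*Step 3: The first term.* Its contribution is $\int_0^Tz(\tau)\,\mathrm d\tau$, where, with $a=a(\tau)$,
$$\zeta_\tau=\xi\,\mathbb 1_{\{\tau<S\}},\qquad z(\tau)=\frac1a\,\mathbb E\big[\zeta_\tau(Y_a-a)\big].$$
Write $\theta=\theta(\tau)=\mathbb E\zeta_\tau$. From $0\le\zeta_\tau\le1$ and from the Cauchy–Schwarz inequality we get
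$$z\le1-\theta,\qquad az^2\le\operatorname{Var}\zeta_\tau.\tag{3.4}$$
Define $\delta=\mathbb E\big[\xi(1-\xi)\mathbb 1_{\{S>1\}}\big]$. For $\tau<1$,
$$\operatorname{Var}\zeta_\tau=\theta(1-\theta)-\mathbb E\big[\zeta_\tau(1-\zeta_\tau)\big]\le\theta(1-\theta)-\delta.\tag{3.5}$$
On the other hand, $S\le F(K)\le1/\xi$, and therefore
$$\int_1^T\operatorname{Var}\zeta_\tau\,\mathrm d\tau\le\mathbb E\big[\xi^2(S-1)_+\big]\le\delta.\tag{3.6}$$

If $\tau<1-u$, then $a=b\le1$. Inequalities (3.4) and (3.5) give
$$\begin{aligned}z+\delta+\frac a2&\le z+\theta(1-\theta)-az^2+\frac a2\\&=(1-a)\big[z+\theta(1-\theta)\big]+a\Big[z(1-z)+\theta(1-\theta)+\frac12\Big]\le1,\end{aligned}\tag{3.7}$$
because each bracket is at most $1$.

If $\tau>1-u$, we use $z\le az^2+1/(4a)$. Together with (3.2) and (3.4)–(3.6), this yields
$$\int_{1-u}^Tz\,\mathrm d\tau\le u\Big(\frac14-\delta\Big)+\delta+\frac u4=\frac u2+(1-u)\delta.\tag{3.8}$$
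When we integrate (3.7) over $(0,1-u)$ and add (3.8), the terms containing $\delta$ cancel. Since $b=1$ on $(1-u,1)$, we conclude that
$$\int_0^Tz\,\mathrm d\tau\le\int_0^{1-u}\Big(1-\frac b2\Big)\mathrm d\tau+\frac u2=1-B.\qquad\square$$

## 4. The sharp bound on the risk premium.

The constant 2 allowed in Theorem 3.1 is the one supplied by Lemma 2.3. This leads to our main result.

**Theorem 4.1.** *If a scheme $w$ has design effect at most $2$, then $\mathbb ER\le3$, and hence $C(w)\le3$. In particular, for every coherent and law invariant risk form, every $k\ge1$, and all batch sizes,*
$$\varrho^{(N_1,\dots,N_k)}[Z,P]-\mathbb E_P[Z]\le3\big(\varrho[Z,P]-\mathbb E_P[Z]\big).\tag{4.1}$$

*Proof.* The supremum defining $R$ may be restricted to rational levels. By monotone convergence, it suffices to bound $\mathbb E[\hat L(\alpha)/L(\alpha)]$ for a random level $\alpha$ taking finitely many values. The function $G(\alpha,\cdot)$ is maximal at $\alpha$, so (2.4) implies
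$$\frac{\hat L(\alpha)}{L(\alpha)}\le1+J+J',\qquad J=\frac1{L(\alpha)}\int_{(0,\alpha)}\big(G(\alpha,\Pi_p)-G(\alpha,p)\big)\,\mu(\mathrm dp).\tag{4.2}$$
Here $J'$ is the same expression with the integral over $(\alpha,1)$.

We use the substitution that transforms a Brownian bridge into a Brownian motion [5]:
$$a=\frac p{1-p},\qquad K=\frac\alpha{1-\alpha},\qquad Y_a=\frac{\Pi_p}{1-p}.$$
Let $m$ be the image of $(1-p)\mu(\mathrm dp)$ under $p\mapsto a$. By (2.5), we have $\mathbb EY_a=a$, $\operatorname{Var}Y_a=va$, and $\mathbb P\{Y_a>0\}\le a\,\mathbb EA\le2a/v$.

For all $p$ we have $G(\alpha,p)=(1-\alpha)(1-p)(K\wedge a)$, and thus $L(\alpha)=(1-\alpha)F(K)$. For $p<\alpha$,
$$G(\alpha,\Pi_p)\le\min\{(1-\alpha)\Pi_p,\ \alpha(1-p)\}=(1-\alpha)(1-p)(Y_a\wedge K).$$
Theorem 3.1 now gives $\mathbb EJ\le1$. By reflection, $\mathbb EJ'\le1$. Hence $\mathbb ER\le3$, and the other assertions follow from (2.6) and Lemma 2.3. $\square$

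The variable $R$ does not depend on $\varrho$. The expected ratio of the sample premium to the true premium is therefore at most 3 even if the risk form is chosen after the sample has been seen. Inequality (4.1) also says that every iterated mini-batch form of $\frac23\mathbb E+\frac13\varrho$ is a minorant of $\varrho$. Minimizing it over a set of decisions gives a lower bound on the optimal risk, whatever the batch sizes.

If $\varrho$ is extended to integrable $Z$ by (2.3), inequality (4.1) remains true. Indeed, the curves $L$ and $\hat L$ of the truncations of $Z$ increase to those of $Z$.

To prove optimality, we add to a given loss a rare large loss and a rare large gain. Outcomes of this kind are a standard source of extremal examples for prophet inequalities [8]. By law invariance, we may describe our examples on $(0,1)$, with Lebesgue measure as $P$.

**Lemma 4.2.** *Let $q$ be a bounded nonincreasing function on $(0,1)$, with the curves $L_0$ and $\hat L_0$. Put $\ell(x)=\max\{L_0(x),L_0(1-x)\}$. For every scheme $w$ and every $r>0$,*
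$$C(w)\ge\mathbb E\sup_{0<\alpha<1}\frac{\hat L_0(\alpha)}{r+L_0(\alpha)}+2\,\mathbb E\sum_{i=1}^M\frac{r\,w_i(1-w_i)}{r+\ell(w_i)}.\tag{4.3}$$

*Proof.* With $c_\alpha=r\alpha/(r+L_0(\alpha))\in[0,1]$, define
$$\varrho=\sup_{0<\alpha<1}\big\{(1-c_\alpha)\mathbb E+c_\alpha\mathrm{AVaR}_\alpha\big\}.$$
This form is coherent and law invariant. Its premium at a model with the curve $L$ is $r\sup_\alpha L(\alpha)/(r+L_0(\alpha))$.

For $0<\varepsilon<1/2$, let $Z=q+(r/\varepsilon)\big(\mathbb 1_{(0,\varepsilon)}+\mathbb 1_{(0,1-\varepsilon)}\big)$. Its curves are
$$\begin{aligned}L(\alpha)&=L_0(\alpha)+\frac r\varepsilon\big(G(\alpha,\varepsilon)+G(\alpha,1-\varepsilon)\big)\le L_0(\alpha)+r,\\ \hat L(\alpha)&=\hat L_0(\alpha)+\frac r\varepsilon\big(G(\alpha,\Pi_\varepsilon)+G(\alpha,\Pi_{1-\varepsilon})\big).\end{aligned}$$
Thus $0<\Delta[Z,P]\le r$, and $C(w)\ge\mathbb E\sup_\alpha\hat L(\alpha)/(r+L_0(\alpha))$.

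Call $U_i$ extreme if it lies outside $[\varepsilon,1-\varepsilon)$. With probability $2\varepsilon(1-2\varepsilon)^{M-1}$, independently of $w$, the observation $U_i$ is the only extreme one. On this event we take $\alpha=w_i$ or $\alpha=1-w_i$ and see that the supremum is at least
$$\frac r\varepsilon\cdot\frac{w_i(1-w_i)}{r+\ell(w_i)}.$$
When no observation is extreme, we use $\hat L\ge\hat L_0$. These $M+1$ events are disjoint. Adding their contributions and letting $\varepsilon\downarrow0$ proves (4.3). $\square$

**Theorem 4.3.** *Every scheme satisfies $C(w)\ge3-7\sqrt v$. Consequently, for each $k\ge1$, no constant smaller than $3$ makes* (4.1) *valid for all batch sizes.*

*Proof.* Apply Lemma 4.2 with $q=2\cdot\mathbb 1_{(0,1/2)}$ and $r=\sqrt v$. Here $L_0(\alpha)=\alpha\wedge(1-\alpha)$ and $\hat L_0(1/2)=1/2-|\Pi_{1/2}-1/2|$. By (2.5), the first term of (4.3) is at least
$$\frac{1-\sqrt v}{1+2r}\ge1-3\sqrt v.$$
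Since $\ell(x)\le x$, the second term is at least
$$2\,\mathbb E\sum_iw_i\Big(1-w_i-\frac{w_i}r\Big)=2-2v-2\sqrt v\ge2-4\sqrt v.$$
Finally, an iterated form has $v\le\sum_j1/N_j$, which can be made arbitrarily small. $\square$

The example explains the value 3. Typical batches, batches with a rare loss, and batches with a rare gain each contribute almost the whole true premium, at three different levels $\alpha$.

## 5. Extension to arbitrary weights.

Some schemes, such as exponentially decaying weights on a long sample, have a large design effect. A slightly weaker bound holds for all of them.

**Theorem 5.1.** *Every scheme satisfies $\mathbb ER\le7/2$, and hence $C(w)\le7/2$.*

*Proof.* By conditioning, we may assume that the weights are deterministic and positive. If one of them equals $1$, then $R=0$, so let all $w_i<1$. By (4.2) and reflection, it suffices to prove that $\mathbb EJ\le5/4$.

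Define $g(x)=\int_{(0,x]}p\,\mu(\mathrm dp)$ and
$$\Phi(x)=\frac{L(x)}{1-x}=g(x)+\frac x{1-x}\int_{(x,1)}(1-p)\,\mu(\mathrm dp).\tag{5.1}$$
The concavity of $L$ implies that $\Phi$ is nondecreasing and that $G(\alpha,x)/L(\alpha)\le x/\Phi(x)$.

Write $I_i(p)=\mathbb 1_{\{U_i<p\}}$. The function $G(\alpha,\cdot)$ is subadditive, so $G(\alpha,\Pi_p)\le\sum_iG(\alpha,w_i)I_i(p)$. For $p<\alpha$, it follows that
$$G(\alpha,\Pi_p)-G(\alpha,p)\le\sum_{i:\,w_i\ge p}G(\alpha,w_i)I_i(p)+(1-\alpha)H_p,$$
where $H_p=\sum_{i:\,w_i<p}w_i(I_i(p)-p)$. The first sum contributes to $\mathbb EJ$ at most
$$\sum_iw_i\frac{g(w_i)}{\Phi(w_i)}=:1-y,\qquad y\in[0,1].$$

Next, $\int_{(0,\alpha)}p\,\Phi(p)\,\mu(\mathrm dp)\le\Phi(\alpha)^2$. By the Cauchy–Schwarz inequality,
$$\frac1{\Phi(\alpha)}\int_{(0,\alpha)}H_p\,\mu(\mathrm dp)\le\Big(\int\frac{H_p^2}{p\,\Phi(p)}\,\mu(\mathrm dp)\Big)^{1/2}.$$
In view of (5.1), the last integral has the expected value
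$$\sum_iw_i^2\int_{(w_i,1)}\frac{1-p}{\Phi(p)}\,\mu(\mathrm dp)\le\sum_iw_i\Big(1-\frac{g(w_i)}{\Phi(w_i)}\Big)=y.$$
Therefore $\mathbb EJ\le1-y+\sqrt y\le5/4$. $\square$

Some restriction on the weights is needed for the constant 3.

**Proposition 5.2.** *There is a deterministic scheme with $C(w)>3$.*

*Proof.* Let $C^*$ be the supremum of $C(w)$ over deterministic schemes. Fix $\eta\in(0,1)$ and $n\ge2$. Take $n$ weights equal to $\eta/n$ and $M-n$ weights equal to $(1-\eta)/(M-n)$. We apply Lemma 4.2 with
$$q(p)=\tfrac12\max(p,n^{-2})^{-1/2},$$
for which $L_0(\alpha)\le\sqrt\alpha$. Let $M\to\infty$ and then $r\downarrow0$. The Glivenko–Cantelli theorem and Fatou's lemma give
$$C^*\ge2(1-\eta)+\mathbb E\sup_\alpha\frac{L_Q(\alpha)}{\sqrt\alpha},\qquad Q=(1-\eta)P+\frac\eta n\sum_{i=1}^n\delta_{U_i},\tag{5.2}$$
where $L_Q$ is the curve of $[q,Q]$.

Put $V=\min_{i\le n}U_i$ and $x=\eta/(nV)$. With probability tending to one as $n\to\infty$, we have $n^{-2}<V<1/4$. In this case, the measure $(1-\eta)P|_{(0,4V)}+(\eta/n)\delta_V$ is dominated by $Q$ and has mass $\alpha=4(1-\eta)V+\eta/n$. The integral of $q$ with respect to it is a lower bound for $\alpha\,\mathrm{AVaR}_\alpha[q,Q]$. Hence
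$$L_Q(\alpha)\ge2\sqrt V\Big(1-\eta+\frac x4\Big)-\frac1n-\alpha\,\mathbb E_Q[q].$$
Since $\sqrt\alpha\le2\sqrt V(1+x/8)$, we obtain
$$\frac{L_Q(\alpha)}{\sqrt\alpha}\ge1-\eta+\frac x{8+x}-\frac1{n\sqrt\alpha}-\sqrt\alpha\,\mathbb E_Q[q].$$
The last two terms tend to zero in probability, because $\alpha\ge\eta/n$, $\alpha\to0$ in probability, and $\mathbb E_Q[q]$ has mean at most $1$. Moreover, $nV$ converges in distribution to a standard exponential variable $\mathcal E$. The supremum in (5.2) is nonnegative, so passing to the limit yields
$$C^*\ge3+\eta\Big(\mathbb E\frac1{8\mathcal E+\eta}-3\Big).$$
As $\mathbb E[1/\mathcal E]=\infty$, the right-hand side exceeds $3$ for small $\eta$. $\square$

## 6. Dependence on the batch sizes.

We return to iterated forms and estimate their premiums from both sides.

### 6.1. The effective batch size.

Let $\Delta_n[Z,P]$ be the premium that $\varrho$ assigns to the distribution with $n$ equally likely outcomes
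$$n\int_{(i-1)/n}^{i/n}F_Z^{-1}(t)\,\mathrm dt,\qquad i=1,\dots,n.$$
Its curve $L_n$ is the linear interpolant of $L$ at the points $i/n$. The next theorem shows that this one deterministic evaluation determines the iterated premium up to absolute constants. It is an analogue of the deterministic equivalents for symmetric norms in [9, 17].

**Theorem 6.1.** *Let $n=\max\{2,\lfloor1/(1-\gamma_k)\rfloor\}$. For every coherent and law invariant risk form,*
$$\tfrac14\,\gamma_k\,\Delta_n[Z,P]\le\Delta^{(N_1,\dots,N_k)}[Z,P]\le32\,\gamma_k\,\Delta_n[Z,P].$$

*Proof.* Recall that $v=1-\gamma_k$. By (2.3), the lower bound follows from $\mathbb E\hat L\ge\frac14\gamma_kL_n$. As $\mathbb E\hat L$ is concave, it is enough to prove that
$$\mathbb EG(\alpha,\Pi_p)\ge\tfrac14\gamma_kG(\alpha,p),\qquad\alpha=i/n,\quad0<i<n.\tag{6.1}$$

Suppose $v\le1/2$. Then $\alpha(1-\alpha)\ge1/(2n)\ge v/2$. By reflection, we may assume that $p\le\alpha$. We have
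$$G(\alpha,x)=(1-\alpha)x-(x-\alpha)_+\ge(1-\alpha)x-\frac{(x-\alpha p)^2}{4\alpha(1-p)}.$$
Using (2.5), we get
$$\frac{\mathbb EG(\alpha,\Pi_p)}{G(\alpha,p)}\ge1-\frac v{4\alpha(1-\alpha)}-\frac{p(1-\alpha)}{4\alpha(1-p)}\ge\frac14.$$
If $v>1/2$, then $n=2$ and
$$\mathbb EG(\tfrac12,\Pi_p)\ge\tfrac12\mathbb E[\Pi_p(1-\Pi_p)]=\tfrac12\gamma_k\,p(1-p)\ge\tfrac12\gamma_kG(\tfrac12,p).$$
This proves (6.1).

For the upper bound we estimate $\mathbb E\sup_\alpha\hat L(\alpha)/L_n(\alpha)$. On $[1/n,1-1/n]$, concavity shows that $L$ is at most twice its value at either neighboring grid point. Thus $L\le2L_n$ there, and this interval contributes at most $6$ by Theorem 4.1.

For $\alpha\le1/n$ we have
$$\hat L(\alpha)\le\alpha\int\big(\mathbb 1_{\{\Pi_p>0\}}-\Pi_p\big)\,\mu(\mathrm dp),\qquad L_n(\alpha)=\alpha\int\min\{(n-1)p,\,1-p\}\,\mu(\mathrm dp).$$
With $\beta=\mathbb EA-1$,
$$\mathbb E\big[\mathbb 1_{\{\Pi_p>0\}}-\Pi_p\big]=(1-p)\,\mathbb E\big[1-(1-p)^{A-1}\big]\le(1-p)\min(1,\beta p).$$
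Hence the interval $(0,1/n]$ contributes at most $\max\{1,\beta/(n-1)\}$, and at most $\beta$ when $n=2$. By reflection, the same is true of $[1-1/n,1)$.

If $v\le1/2$, Lemma 2.3 gives $\beta\le2/v-1<2n+1\le5(n-1)$. The total is then at most $6+5+5\le32\gamma_k$. If $v>1/2$, the two end intervals cover $(0,1)$, and the total is at most $2\beta\le12\gamma_k$. $\square$

When $\sum_j1/N_j$ is small, $\gamma_k$ is close to $1$ and $1/n$ is approximately $\sum_j1/N_j$. In this sense, the reciprocals of the batch sizes add under iteration.

### 6.2. The limit of the iterates.

Let $\varGamma[Z,P]=\frac12\mathbb E|Z(D^1)-Z(D^2)|$ be the Gini index. In [4, sect. 2], it appears in examples with batches of size two. It also governs long iterations with larger batches. The reason is a classical property of the Wright–Fisher model: if several ancestors remain after a long time, there are most likely exactly two.

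**Theorem 6.2.** *Let $\varrho$ be coherent, law invariant, and different from the expected value. Suppose $N_j\ge2$ and $\sum_{j=1}^\infty1/N_j=\infty$. Then there is a constant $c\in(0,\infty)$, depending only on $\varrho$ and $(N_j)$, such that*
$$\lim_{k\to\infty}\frac{\Delta^{(N_1,\dots,N_k)}[Z,P]}{\gamma_k\,\varGamma[Z,P]}=c,$$
*uniformly over all models $[Z,P]$ with a nondegenerate distribution.*

*Proof.* Let $\pi_k$ be the partition of batch $1$ according to the ancestors in batch $k$. For a partition $\pi$, let $\Delta^\pi$ be the premium of the scheme whose weights are the relative block sizes. Then
$$\Delta^{(N_1,\dots,N_k)}=\sum_\pi\mathbb P\{\pi_k=\pi\}\,\Delta^\pi.$$
If $\pi$ has one block, then $\Delta^\pi=0$. In general, monotonicity gives
$$0\le\Delta^\pi\le\mathbb E\max_{i\le N_1}Z(D^i)-\mathbb E_P[Z]\le(N_1-1)\varGamma.$$

Suppose $\pi$ has two blocks, of relative sizes $x$ and $1-x$. Then $\Delta^\pi=(d(x)+d(1-x))\varGamma$, where $d(x)$ is the premium of a Bernoulli variable with mean $x$. Two distinct ancestors remain distinct at step $k$ with probability $1-1/N_k$. Therefore $\mathbb P\{\pi_k=\pi\}/\gamma_k$ is nondecreasing in $k$ and bounded by $1/\gamma_1$, so it converges.

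By a union bound over triples, the probability of three or more blocks is at most
$$N_1^3\prod_{j=2}^k\Big(1-\frac1{N_j}\Big)\Big(1-\frac2{N_j}\Big)=o(\gamma_k).$$
This proves uniform convergence to a finite constant.

Since $\varrho\ne\mathbb E$, some measure in (2.3) has positive mass in $(0,1)$, and so $\Delta_2[Z,P]>0$. For large $k$, Theorem 6.1 applies with $n=2$ and shows that $c>0$. $\square$

## 7. Conclusions.

The mini-batch construction can multiply the premium of a coherent and law invariant risk form by a factor arbitrarily close to 3. No sequence of such steps can exceed that factor. The proof uses three marginal properties of the sampled mass of a set: its mean, its variance, and its probability of being nonzero. Repeated resampling preserves the required relation among them, because its design effect never exceeds 2.

For arbitrary weights independent of the data, we have located the optimal constant in $(3,7/2]$ but have not determined it. We also do not know the largest design effect for which the constant 3 remains valid.
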